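# Sharp asymptotic iteration bounds for primal-dual path-following in semidefinite optimization with several search directions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider primal-dual methods for semidefinite optimization problems of order $n$ that stay in the neighborhood of the central path defined by a fixed kernel function and a fixed threshold. Each move follows a curve in the span of at most $d$ search directions. For large $n$ and $1\le d\le c\log n$, we determine the worst-case coefficient of $\log\frac n\epsilon$ in the least number of moves, as $\epsilon\to0$. Up to constant factors it equals
$$\frac{\log n}{d}\Big(\frac{n}{\log^2n}\Big)^{\frac1{d+1}}.$$
This is of order $\sqrt n$ for one direction, $(n\log n)^{1/3}$ for two, and $1$ when $d$ is of order $\log n$. The lower bound holds on a single problem for all $\epsilon$. The upper bound holds for every strictly feasible primal-dual pair, without strict complementarity. It contains an additive term that depends on $n$ and $d$ but not on the data or on $\epsilon$, and that we do not estimate. The number of barrier updates of a predictor-corrector algorithm attains this bound, with $O(\log\log n)$ Newton steps per update. We also give an explicit problem on which feasible damped Newton methods, started on the central path and using a common primal-dual step size, need $\Omega(\sqrt n\log\frac1\epsilon)$ steps even if no neighborhood is imposed.

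**Keywords** Kernel function · Interior-point algorithm · Semidefinite optimization · Iteration complexity · Lower bound · Higher-order method

**AMS Subject Classifications** 90C22 · 90C51 · 90C60

## 1 Introduction

We study the number of iterations that primal-dual interior-point methods (IPMs) need for the semidefinite optimization (SDO) problem
$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}\tag{P}$$
and its dual
$$\max\Big\{b^Ty:\ \sum_{i=1}^my_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$
The matrices belong to the space $\mathbf S^n$ of real symmetric matrices of order $n$, the $A_i$ are linearly independent, and $C\bullet X=Tr(CX)$. We write $E$ for the identity matrix, $\|\cdot\|$ for the Frobenius norm, and $\mathrm{sym}(M)=\frac12(M+M^T)$. Put $\mathcal L=\{Y\in\mathbf S^n:A_i\bullet Y=0\text{ for all }i\}$.

Throughout, both problems are strictly feasible, which is the interior-point condition (IPC). For each $\mu>0$ there is then a unique strictly feasible pair with $X(\mu)S(\mu)=\mu E$. These $\mu$-centers form an analytic curve, the central path.

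For a strictly feasible pair and $\mu>0$, the Nesterov–Todd (NT) scaling [13] is
$$D=\big(X^{\frac12}(X^{\frac12}SX^{\frac12})^{-\frac12}X^{\frac12}\big)^{\frac12},\qquad V=\tfrac1{\sqrt\mu}D^{-1}XD^{-1}=\tfrac1{\sqrt\mu}DSD.$$
Let $\Pi$ be the orthogonal projector onto $D^{-1}\mathcal LD^{-1}$. The search direction with right-hand side $W\in\mathbf S^n$ is
$$D_X=\Pi W,\quad D_S=W-\Pi W,\quad \Delta X=\sqrt\mu\,DD_XD,\quad\Delta S=\sqrt\mu\,D^{-1}D_SD^{-1}.\tag1$$

A *kernel function* is a function $\psi\in C^2(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to $\infty$ at $0$ and at $\infty$. It defines a right-hand side $W=-\psi'(V)$, a proximity function $\Psi(V)=\sum_i\psi(\lambda_i(V))$, and the neighborhoods
$$\mathcal N(\tau)=\{(X,S,\mu):\ (X,S)\text{ strictly feasible},\ \mu>0,\ \Psi(V)\le\tau\}.$$
The classical kernel is $\psi_c(t)=\frac{t^2-1}2-\log t$, with proximity function $\Psi_c$. Following Peng et al. [16] and Bai et al. [2], Kheirfam [8] analyzed
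$$\psi(t)=\frac{t^2-1}2+\frac4\pi\cot\frac{\pi t}{1+t}.\tag2$$
His method multiplies $\mu$ by $1-\theta$ and then recenters. It needs $O(n^{3/4}\log\frac n\epsilon)$ iterations with large updates, $\theta=\Theta(1)$, and $O(\sqrt n\log\frac n\epsilon)$ iterations with small updates, $\theta=\Theta(1/\sqrt n)$ and $\tau=O(1)$.

In the table of kernels in [8], every small-update bound has the same order $\sqrt n\log\frac n\epsilon$, whether it was obtained for SDO or for linear optimization (LO). This raises two questions. Can one SDO problem force $\sqrt n$ iterations for every further digit of accuracy, whatever the kernel and the directions? And what must be added to the method so that large updates become possible with $\tau=O(1)$?

### 1.1 Moves with several directions

Once the linear system behind (1) has been factorized, it can be solved for several right-hand sides. The following model allows $d$ directions and does not restrict how they are found.

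**Definition 1** Fix a kernel function $\psi$ and $\tau>0$. A *$d$-move* is a continuous curve $(X(s),S(s),\mu(s))$, $0\le s\le1$, in $\mathcal N(\tau)$ such that the matrices $X(s)$ lie in an affine subspace of dimension at most $d$, and so do the matrices $S(s)$. We denote by $K_d(\epsilon)$ the least number of consecutive $d$-moves that lead from the center with $\mu=1$ to a triple with $n\mu\le\epsilon$.

The small-update method of [8] makes $1$-moves, for a suitable constant $\tau$. A polynomial arc of degree $d$ in $\mathcal N(\tau)$ is a $d$-move. With natural logarithms, put
$$L=\log n,\qquad H=\frac n{L^2},\qquad\kappa=\kappa(n,d)=\frac Ld\,H^{\frac1{d+1}}.$$

**Theorem 2** *For each kernel function $\psi$ and each $\tau>0$ there are positive constants $c_1,c_2,c_3,n_0$ such that the following holds for $n\ge n_0$.*

(a) *If $1\le d\le\log n$, then every pair (P), (D) of order $n$ with the IPC satisfies*
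$$K_d(\epsilon)\le c_1\kappa\log\frac n\epsilon+K_0\qquad\text{for all }0<\epsilon<n,$$
*where $K_0$ depends only on $n,d,\psi,\tau$.*

(b) *If $1\le d\le c_3\log n$, then some pair (P), (D) of order $n$ with the IPC satisfies*
$$K_d(\epsilon)\ge c_2\kappa\log\frac n\epsilon\qquad\text{for all }0<\epsilon<n.$$

| Directions per move | $1$ | $2$ | fixed $d$ | $\lfloor c_3\log n\rfloor$ |
|---|---|---|---|---|
| Order of $\kappa$ | $\sqrt n$ | $(n\log n)^{1/3}$ | $(n\log^{d-1}n)^{1/(d+1)}$ | $1$ |

**Fig. 1** Worst-case coefficient of $\log\frac n\epsilon$ as $\epsilon\to0$

Thus the kernel affects only the constants. With a fixed threshold, an order of $\log n$ directions is necessary and sufficient to sustain large updates asymptotically on every problem.

The upper bound is attained by a power series predictor, a device that goes back at least to [11]. Given a projector $\Pi$, define
$$W_1=-E,\quad W_j=-\sum_{i=1}^{j-1}\mathrm{sym}(P_iQ_{j-i})\ \ (j\ge2),\qquad P_j=\Pi W_j,\quad Q_j=W_j-P_j.\tag3$$
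Put $P(\theta)=\sum_{j=1}^d\theta^jP_j$ and $Q(\theta)=\sum_{j=1}^d\theta^jQ_j$, and let
$$\delta=\|V^2-E\|,\qquad\Phi(\Pi,V,\theta)=Tr\Big[\Big(\frac{(V+P(\theta))(V+Q(\theta))}{1-\theta}-E\Big)^2\Big].$$

**Algorithm 1** *Predictor-corrector algorithm of order $d$ for SDO*

> **Input:** accuracy $\epsilon>0$; order $d$; radius $0<\beta\le\frac12$; $\mu=1$ and a strictly feasible pair with $\delta\le\beta$.
>
> **while** $n\mu>\epsilon$ **do**
> 1. While $\delta>(4n)^{-5d}$, take the full step (1) with $W=V^{-1}-V$.
> 2. Compute $D,V,\Pi$ and the directions (3) for $j=1,\dots,d$.
> 3. Find the largest $\theta\in[0,\frac12]$ such that $\Phi(\Pi,V,\cdot)\le\beta^2$ on $[0,\theta]$.
> 4. Set $X:=\sqrt\mu\,D(V+P(\theta))D$ and $S:=\sqrt\mu\,D^{-1}(V+Q(\theta))D^{-1}$, and then $\mu:=(1-\theta)\mu$.

Step 2 needs one factorization, and Step 3 is a univariate polynomial inequality.

### 1.2 Earlier work and scope

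Nesterov and Todd [14] proved a lower bound of order $\sqrt n\log\frac1\epsilon$ for primal-dual methods whose steps are short in the local norm. Our moves may be arbitrarily long. For long steps, Todd and Ye [19] showed that a broad class of LO algorithms can need $\Omega(n^{1/3})$ iterations for a constant reduction of the gap. Deza et al. [4] came within logarithmic factors of $\sqrt n$ by repeating constraints, a device that we also use. Counting the pieces of a curve in a neighborhood is the viewpoint of Allamigeon et al. [1].

In these LO examples the accuracy is tied to the instance. Indeed, predictor-corrector methods converge superlinearly on every fixed problem with a strictly complementary solution [9]. Without strict complementarity, first-order methods for monotone linear complementarity problems lose superlinear convergence [12], and higher-order methods restore it [18].

The SDO central path is semialgebraic. This was used to prove its convergence [6] and its analyticity after a substitution $\mu\mapsto\mu^\rho$ [3]. Under a regularity condition on the predictor, Mohammad-Nezhad et al. [10] recently obtained convergence of order $(p+1)/\rho$ with a predictor of order $p$. Their exponent $\rho$ depends on the problem. In Theorem 2 the order is chosen independently of the problem, and only the IPC is assumed.

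The logarithm in $\kappa$ is related to the logarithms in the Markov inequality for the weight $e^{-|s|}$ [15] and in Kahan's inequality for matrices with real spectrum [7]. We prove the version that we need.

We do not estimate $K_0$, so Theorem 2 does not improve the polynomial worst-case bound at a prescribed moderate accuracy. The problem in part (b) has real data that come from a fixed-point theorem. Methods that follow the path of another barrier, such as [17], are outside the model.

Section 2 treats the proximity function and the limit of the central path. Algorithm 1 is analyzed in Section 3. Section 4 contains the proof of Theorem 2 and a lower bound for Newton steps that needs no neighborhood. Section 5 concludes.

## 2 Properties of the proximity function and the central path

The letter $c$ denotes positive constants that may change from line to line and depend at most on $\psi,\tau,\beta$. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants. Until Section 4.3, $n$ is sufficiently large and $1\le d\le L$.

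### 2.1 Some technical results

The first lemma collects standard facts.

**Lemma 3**

(i) *For kernels $\psi_1,\psi_2$, the inequality $\Psi_1\le\tau$ implies $\Psi_2\le c\Psi_1$, where $c$ depends only on the two kernels and on $\tau$.*

(ii) *For fixed $\mu$, the function $\Psi_c$ is convex on the strictly feasible pairs. If $RR^T=X(\mu)$ and $\Psi_c\le\tau$, then $\|R^{-1}XR^{-T}-E\|^2\le c\Psi_c$.*

(iii) *If $\delta\le\frac12$, then $\Psi_c\le\frac12\delta^2$.*

(iv) *Suppose that $Tr[(XS/\mu-E)^2]\le\frac14$ along a continuous curve of symmetric pairs and positive parameters $\mu$. If the first pair is positive definite, then all are, and this trace equals $\delta^2$.*

*Proof* (i) The ratio $\psi_2/\psi_1$ extends continuously to $t=1$. It is therefore bounded on the compact set $\{\psi_1\le\tau\}$.

(ii) Put $\hat X=R^{-1}XR^{-T}$, $\hat S=R^TSR/\mu$ and $\chi(t)=t-1-\log t$. Feasibility gives $(\hat X-E)\bullet(\hat S-E)=0$, so
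$$2\Psi_c=\hat X\bullet\hat S-n-\log\det(\hat X\hat S)=Tr\,\chi(\hat X)+Tr\,\chi(\hat S).$$
Both terms are convex and nonnegative. Moreover, $(t-1)^2\le c\chi(t)$ on $\{\chi\le2\tau\}$.

(iii) Use $2\Psi_c=Tr\,\chi(V^2)$ and $\chi(t)\le(t-1)^2$ for $t\ge\frac12$.

(iv) As long as the pair is positive definite, $XS/\mu$ is similar to $V^2$ and its eigenvalues are at least $\frac12$. Hence neither determinant can reach zero. □

An *exponential polynomial of order at most $N$ with real exponents* is a function $f(z)=\sum_jp_j(z)e^{a_jz}$, where the $a_j$ are distinct real numbers, the $p_j$ are nonzero polynomials, and $\sum_j(1+\deg p_j)\le N$. The coefficients may lie in a complex Euclidean space.

**Lemma 4** *Let $f$ be an exponential polynomial of order at most $n^2$ with real exponents. If $\|f(s)\|\le(1+L|s|)^2e^{|s|}$ for all real $s$, then*
$$\|f(z)\|\le c\,e^{6L|z|}\qquad\text{for all }z\in\mathbf C,$$
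*with an absolute constant $c$.*

*Proof* By taking inner products with unit vectors, we may assume that $f$ is scalar. The growth condition forces $|a_j|\le1$. The Laplace transform $F$ of $f$ is a rational function that vanishes at infinity. It has at most $n^2$ poles, counted with multiplicity, and they lie in $[-1,1]$. Termwise integration gives
$$F(\zeta)=\int_0^\infty f(s)e^{-\zeta s}ds\quad(\mathrm{Re}\,\zeta>1),\qquad F(\zeta)=-\int_{-\infty}^0f(s)e^{-\zeta s}ds\quad(\mathrm{Re}\,\zeta<-1).$$
Hence $|F|\le5L^2$ on the lines $\mathrm{Re}\,\zeta=\pm2$.

For $a\in[-1,1]$, the function
$$\frac{\sin(\pi(\zeta-a)/8)}{\cos(\pi(\zeta+a)/8)}$$
is bounded and analytic on the strip $|\mathrm{Re}\,\zeta|\le2$, and it vanishes at $a$. Its modulus is $1$ on the boundary and at least $\tanh(\pi|\mathrm{Im}\,\zeta|/8)$ inside. Multiply $F$ by one such factor for each pole and apply the maximum principle. This gives, in the strip,
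$$|F(\zeta)|\le5L^2\coth(\pi|\mathrm{Im}\,\zeta|/8)^{n^2}.$$
For $|\mathrm{Im}\,\zeta|=3L$, the hyperbolic cotangent equals $1+2/(n^{3\pi/4}-1)\le1+2/n^2$. So $|F|\le5e^2L^2$ on the boundary of the rectangle with vertices $\pm2\pm3Li$. Integrating over this boundary, we get
$$|f(z)|=\Big|\frac1{2\pi i}\oint F(\zeta)e^{\zeta z}d\zeta\Big|\le cL^3e^{2|\mathrm{Re}\,z|+3L|\mathrm{Im}\,z|}.\tag4$$
Since $L^3\le ce^L$, this proves the lemma for $|z|\ge1$.

Now consider $g(z)=f(z)e^{-z^2+4iLz}(1-iLz)^{-2}$ on the strip $0\le\mathrm{Im}\,z\le1$. By the hypothesis, $|g|\le c$ on the real axis. By (4), $|g|\le c$ on the upper edge and $g$ tends to zero at infinity. Thus $|g|\le c$ on the strip. For $|z|\le1$ with $\mathrm{Im}\,z\ge0$ it follows that
$$|f(z)|\le c(1+L|z|)^2e^{4L|z|}\le ce^{6L|z|}.$$
The same argument for $f(-z)$ covers the lower half-plane. □

### 2.2 The limit of the scaled central path

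Let $\mathcal G$ be the compact set of all orthogonal projectors on $\mathbf S^n$. Each $\Pi\in\mathcal G$ defines a *normalized problem*, with primal affine space $E+\mathrm{im}\,\Pi$ and dual affine space $E+\ker\Pi$. Its center for $\mu=1$ is $(E,E)$, and orthogonality gives
$$Tr\,X(\mu)+Tr\,S(\mu)=n(1+\mu).\tag5$$
Comparing coefficients in $X(1-\theta)S(1-\theta)=(1-\theta)E$ shows that $E+P(\theta)$ and $E+Q(\theta)$ are the Taylor polynomials of degree $d$ of $X(1-\theta)$ and $S(1-\theta)$.

For any problem with the IPC, write $X(\mu)=R(\mu)R(\mu)^T$, where $R(\mu)$ is lower triangular with positive diagonal. Let $\Pi_\mu$ be the projector onto $R(\mu)^{-1}\mathcal LR(\mu)^{-T}$. The normalized problem of $\Pi_\mu$ has the primal central path
$$\nu\mapsto R(\mu)^{-1}X(\mu\nu)R(\mu)^{-T},\tag6$$
whose triangular factor is $R(\mu)^{-1}R(\mu\nu)$. Applied to normalized problems, this construction is a map $(\Pi,\mu)\mapsto\Pi_\mu$ from $\mathcal G\times(0,\infty)$ to $\mathcal G$, and $(\Pi_\mu)_\nu=\Pi_{\mu\nu}$.

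This map is continuous, because the centers are locally bounded by (5), a limit of centers is a center, and centers are unique. It is semialgebraic by the Tarski–Seidenberg theorem. We use two further facts [5, Chaps. 2–3]:

* a bounded semialgebraic function on $(0,1]$ has a limit at $0$;
* in a semialgebraic family of subsets of $\mathbf R$, the number of connected components is uniformly bounded.

**Lemma 5** *The limit $\Pi_0=\lim_{\mu\to0}\Pi_\mu$ exists. The central path of its normalized problem, at the parameter $e^s$, is*
$$Y(s)=e^{sB}e^{sB^T},\qquad\tilde Y(s)=e^{s\tilde B}e^{s\tilde B^T},\qquad\tilde B=\tfrac12E-B^T,$$
*where $B$ is real and lower triangular.*

*Proof* The limit exists by the first fact. Put $B(\mu)=\mu R(\mu)^{-1}R'(\mu)$, a lower triangular matrix. Differentiating (6) at $\nu=1$ and using (3), we obtain $B(\mu)+B(\mu)^T=\Pi_\mu E$. Hence $B(\mu)$ has a lower triangular limit $B$.

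The matrix $U(s)=R(\mu)^{-1}R(\mu e^s)$ solves $U'=UB(\mu e^s)$ with $U(0)=E$. It therefore tends to $e^{sB}$ as $\mu\to0$. Continuity of the centers and (6) give the formula for $Y$. Finally, $\tilde Y(s)=e^sY(s)^{-1}$. □

**Lemma 6** *For all $z\in\mathbf C$, both $\|Y(z)\|$ and $\|\tilde Y(z)\|$ are at most $cHe^{6L|z|}$.*

*Proof* For real $s$, let $t_i$ be the eigenvalues of $e^{-s/2}Y(s)$, and put $\rho_i=|t_i^{1/2}-t_i^{-1/2}|$. By (5),
$$\rho^2:=\sum_i\rho_i^2=4n\sinh^2\frac s4\le\frac{ns^2}4e^{|s|/2}.$$
Since $|t_i-1|\le\rho_i+\rho_i^2$, the function $f(s)=Y(s)-e^{s/2}E$ satisfies
$$\|f(s)\|\le e^{s/2}(\rho+\rho^2)\le(1+ns^2)e^{|s|}\le H(1+L|s|)^2e^{|s|}.$$
We have $Y'=BY+YB^T$, and the operator $M\mapsto BM+MB^T$ on $\mathbf S^n$ has real spectrum. So $f$ is an exponential polynomial with real exponents, of order at most $\frac12n(n+1)+1\le n^2$. Apply Lemma 4 to $f/H$, and note that $\|E\|=\sqrt n\le cH$. For $\tilde Y$, replace $t_i$ by $1/t_i$. □

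## 3 Analysis of the algorithm

### 3.1 Centering and a default update

The next estimate is the usual quadratic convergence of the NT step.

**Lemma 7** *If $\delta\le\frac12$, then the step (1) with $W=V^{-1}-V$ and step size $\alpha\in[0,1]$ is strictly feasible. The new value of $\delta$ is at most $(1-\alpha)\delta+\alpha^2\delta^2$.*

*Proof* The symmetric part of $M=(V+\alpha D_X)(V+\alpha D_S)-E$ is
$$(1-\alpha)(V^2-E)+\alpha^2\mathrm{sym}(D_XD_S).$$
Orthogonality gives $\|D_XD_S\|\le\frac12\|W\|^2\le\delta^2$. Now use $Tr(M^2)\le\|\mathrm{sym}(M)\|^2$ and Lemma 3(iv). □

**Lemma 8**

(i) *For every $\Pi\in\mathcal G$ and $0\le\theta\le\beta/(4\sqrt n)$, we have $\Phi(\Pi,E,\theta)<\frac12\beta^2$.*

(ii) *Let $(X,S,\mu)$ be strictly feasible with $\delta\le(4n)^{-5d}$, and let $V,\Pi$ be as in (1). Then*
$$|\Phi(\Pi,V,\theta)-\Phi(\Pi_\mu,E,\theta)|\le\tfrac12\beta^2\qquad(0\le\theta\le\tfrac12).$$

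*Proof* Expand (3). Each of $P_j$ and $Q_j$ is a sum of at most $4^{j-1}$ terms, one for each binary tree with $j$ leaves. Up to sign, a term is built from $j$ copies of $E$ by symmetrized products and $2j-1$ applications of $\Pi$ or its complementary projector. Thus
$$\|P_j\|,\ \|Q_j\|\le4^{j-1}n^{j/2}.\tag7$$
Moreover, $P_j$ and $Q_j$ are Lipschitz functions of $\Pi$, in the operator norm, with constant $(2j-1)4^{j-1}n^{j/2}$.

(i) By (3), the symmetric part of $(E+P(\theta))(E+Q(\theta))-(1-\theta)E$ is the sum of $\theta^{i+j}\mathrm{sym}(P_iQ_j)$ over $i,j\le d$ with $i+j>d$. By (7), its norm is at most $(2\sqrt n\,\theta)^2\le\beta^2/4$. Hence $\Phi\le\beta^4/4$.

(ii) Put $M=(4n)^d$ and $\eta=M^{-5}$. Then $\|V-E\|\le\eta$. By Lemma 3(ii) and (iii), the eigenvalues of $\bar X=\mu^{-1/2}D^{-1}X(\mu)D^{-1}$ are within $c\eta$ of $1$.

The matrix $R=\mu^{1/4}D\bar X^{1/2}$ satisfies $RR^T=X(\mu)$. Let $\Pi'$ be the projector onto $R^{-1}\mathcal LR^{-T}$. Since $R$ and $R(\mu)$ differ by an orthogonal right factor, $\Phi(\Pi',E,\theta)=\Phi(\Pi_\mu,E,\theta)$.

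Congruence by $\bar X^{-1/2}$ maps $\mathrm{im}\,\Pi$ onto $\mathrm{im}\,\Pi'$. This map and its inverse are within $c\eta$ of the identity, so $\Pi$ and $\Pi'$ differ by at most $c\eta$ in the operator norm. For $\theta\le\frac12$, the norms and the Lipschitz constants of $P(\theta)$ and $Q(\theta)$ are at most $M$. Hence the two matrix factors in $\Phi$ have norm at most $2M$, and they change by at most $cM\eta$ when $(\Pi,V)$ is replaced by $(\Pi',E)$. So $\Phi$ changes by at most $cM^4\eta=c/M$, which is at most $\frac12\beta^2$ for large $n$. □

### 3.2 Longer updates

**Lemma 9** *There is $\gamma\in(0,\frac14]$, depending only on $\beta$, such that every limit $\Pi_0$ in Lemma 5 belongs to*
$$\mathcal U=\{\Pi\in\mathcal G:\ \Phi(\Pi,E,\theta)<\tfrac12\beta^2\text{ for all }0\le\theta\le\gamma/\kappa\}.$$

*Proof* Put $r=d/(2L)\le\frac12$, so that $\gamma/\kappa=2\gamma rH^{-1/(d+1)}\le r/2$. Fix $\theta\in[0,\gamma/\kappa]$ and put $s=\log(1-\theta)$. We measure the Taylor error in the scaling of the end point of the step. The function
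$$g(\zeta)=e^{-sB}\,Y(\log(1-\zeta))\,e^{-sB^T}=Y(\log(1-\zeta)-s)$$
satisfies $g(\theta)=E$. For $|\zeta|\le r$ we have $|\log(1-\zeta)-s|\le3r$, so Lemma 6 gives $\|g(\zeta)\|\le cHe^{9d}$.

The Taylor polynomial of $g$ of degree $d$ about $0$, evaluated at $\theta$, is
$$E+Z_1:=e^{-sB}(E+P(\theta))e^{-sB^T}.$$
By Cauchy's estimates,
$$\|Z_1\|\le2cHe^{9d}(\theta/r)^{d+1}\le2c(2e^9\gamma)^{d+1}\le\beta/5,$$
if $\gamma$ is small enough. The same argument for $\tilde Y$ gives $\|Z_2\|\le\beta/5$, where
$$E+Z_2:=(1-\theta)^{-1}e^{sB^T}(E+Q(\theta))e^{sB}.$$
The product $(E+Z_1)(E+Z_2)$ is similar to $(E+P(\theta))(E+Q(\theta))/(1-\theta)$. Therefore
$$\Phi(\Pi_0,E,\theta)\le\|Z_1+Z_2+Z_1Z_2\|^2<\tfrac12\beta^2.\qquad\square$$

The next lemma makes this statement uniform in the data.

**Lemma 10** *There are $N_0$ and $T$, depending only on $n,d,\beta$, with the following property. For every problem of order $n$ with the IPC, the set $\{\log\mu:\Pi_\mu\notin\mathcal U\}$ is a union of at most $N_0$ intervals, each of length at most $T$.*

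*Proof* The set $\mathcal U$ is open and semialgebraic. Since $\Pi_\mu=(\Pi_1)_\mu$, the sets $\{\mu:\Pi_\mu\notin\mathcal U\}$ belong to one semialgebraic family, indexed by $\Pi_1\in\mathcal G$. This gives $N_0$.

By Lemmas 5 and 9, the open sets $\{\Pi\in\mathcal G:\Pi_\nu\in\mathcal U\}$, $0<\nu\le1$, cover $\mathcal G$. Choose a finite subcover, and choose $T$ so that all its indices lie in $[e^{-T},1]$. For every problem and every $\mu$ there is then $\nu\in[e^{-T},1]$ with $\Pi_{\mu\nu}=(\Pi_\mu)_\nu\in\mathcal U$. So no interval is longer than $T$. □

## 4 Iteration bound

### 4.1 Upper bound for the number of iterations

**Theorem 11** *Let $n$ be sufficiently large in terms of $\beta$, and let $1\le d\le\log n$ and $0<\epsilon<n$. On every problem with the IPC, all segments and arcs of Algorithm 1 are strictly feasible and satisfy $\delta\le\beta$. Each outer iteration has at most $\lceil\log_2(5d\log_2(4n))\rceil$ centering steps. The number of outer iterations is at most*
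$$\min\Big\{\frac{4\sqrt n}\beta\log\frac n\epsilon+1,\ \ \frac\kappa\gamma\log\frac n\epsilon+K_1\Big\},$$
*where $\gamma>0$ depends only on $\beta$, and $K_1$ only on $n,d,\beta$.*

*Proof* By Lemma 7, we have $\delta\le2^{-2^j}$ after $j$ centering steps, and $\delta\le\beta$ along these steps. By Lemma 3(iv), the predictor arc is strictly feasible and satisfies $\delta^2=\Phi\le\beta^2$.

Lemma 8 shows that Step 3 always gives $\theta\ge\beta/(4\sqrt n)$. Each update decreases $\log\mu$ by at least $\theta$, which proves the first bound.

If $\Pi_\mu\in\mathcal U$, then Lemma 8(ii) gives $\theta\ge\gamma/\kappa$. There are at most $\frac\kappa\gamma\log\frac n\epsilon+1$ such iterations. By Lemma 10, the number of the other iterations is at most $N_0(1+4T\sqrt n/\beta)$. □

*Proof of Theorem 2(a)* By Lemma 3(i), we can choose $\beta$ so that $\Psi_c\le\frac12\beta^2$ implies $\Psi\le\tau$. Run Algorithm 1 from the center with $\mu=1$. By Lemma 3(iii), each predictor arc is a $d$-move. Replace the centering steps of each outer iteration by the segment joining their first and last points. By the convexity in Lemma 3(ii), this segment is a $1$-move. Each outer iteration thus costs at most two moves, and Theorem 11 applies. □

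### 4.2 A matching lower bound

We construct a problem whose central path is a polynomial in a root of $\mu$. Its feasible points act as linear functionals on polynomials. Near the central path, these functionals are almost point evaluations on a prescribed list of polynomials. A list of rapidly varying polynomials will then show that $d+2$ points of a long move must be affinely independent.

Let $\mathcal P_j$ be the space of real polynomials of degree at most $j$, with the norm
$$\|p\|_j=\sup_{x\in\mathbf R}\frac{|p(x)|}{\max(1,|x|)^j}.$$
Define $(T_xp)(\xi)=p(x\xi)$, so that $\|T_xp\|_j\le\max(1,|x|)^j\|p\|_j$. Let $k\le n^{1/3}$ be an **odd** positive integer, and put
$$w(x)=(x^k-1)^2,\qquad\hat p(x)=p(x)-p(1)-\frac{p'(1)}k(x^k-1).$$
Inequalities between polynomials are meant on all of $\mathbf R$.

**Lemma 12** *For $q\in\mathcal P_k$, $p\in\mathcal P_{2k}$ and $x\in\mathbf R$, with absolute constants,*
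$$\|T_xq-q\|_k\le cL|x^k-1|\,\|q\|_k,\qquad\frac{|p'(1)|}k\le cL\|p\|_{2k},\qquad|\hat p|\le cL^2\|p\|_{2k}\,w.$$

*Proof* Assume that both norms equal $1$. Let $f(s)$ be either $p(e^{s/(2k)})$, or $q(\xi e^{s/k})/\max(1,|\xi|)^k$ for a fixed real $\xi$. Then $|f(s)|\le e^{|s|}$. Apply Lemma 4 to translates of $f$, and use Cauchy's estimates on circles of radius $1/L$. We obtain $|f'|\le cL$ and $|f''|\le cL^2$ on $[-2,2]$.

This proves the second inequality. By Taylor's formula, it also proves the other two for $e^{-1/k}\le x\le e^{1/k}$, since $\hat p$ has a double zero at $1$. For all other real $x$ we have $\max(1,|x|)^k\le2|x^k-1|$, because $k$ is odd. There the triangle inequality suffices. □

**Lemma 13** *There is a Euclidean norm $\|\cdot\|_*$ on $\mathcal P_k$ with the following properties.*

(i) *The squared Frobenius norm $F(x)$ of $T_x$ on $(\mathcal P_k,\|\cdot\|_*)$ is a polynomial in $\mathcal P_{2k}$, and $\|F\|_{2k}\le ck^2L^2$.*

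(ii) *For each $f\in\mathcal P_{2k}$ with $\frac12w\le f\le4w$ there are $q_1,q_2\in\mathcal P_k$ such that*
$$f(x)=\|T_xq_1-q_1\|_*^2+\|T_xq_2-q_2\|_*^2.\tag8$$

*Proof* By John's ellipsoid theorem, there is a Euclidean norm $\|\cdot\|_\circ$ with $\|q\|_k\le\|q\|_\circ\le\sqrt{k+1}\,\|q\|_k$. Put
$$\|q\|_*^2=q(1)^2+\sigma\|q\|_\circ^2,\qquad\sigma=\frac{c'}{kL^2},$$
where $c'$ is a small absolute constant. Then $\sigma\|q\|_k^2\le\|q\|_*^2\le2\|q\|_k^2$. Hence $F(x)\le\frac{2(k+1)}\sigma\max(1,|x|)^{2k}$, which proves (i).

For (ii), consider the compact convex set $\mathcal K=\{g\in\mathcal P_{2k}:\frac14w\le g\le4w\}$. For $g\in\mathcal K$, the quotient $g/(x-1)^2$ is a polynomial of degree exactly $2k-2$. It is positive on $\mathbf R$, since $k$ is odd. It therefore equals $|v|^2$ on $\mathbf R$, for a unique complex polynomial $v$ with positive leading coefficient and all zeros in the upper half-plane. This polynomial depends continuously on $g$.

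Write $(x-1)v=q_1+iq_2$ with real $q_1,q_2\in\mathcal P_k$. Then $g=q_1^2+q_2^2$, $q_j(1)=0$ and $\|q_j\|_k\le4$. The right-hand side of (8) equals $g+e_g$, where
$$e_g(x)=\sigma\sum_{j=1}^2\|T_xq_j-q_j\|_\circ^2\in\mathcal P_{2k}.$$
By Lemma 12, we have $0\le e_g\le\frac14w$ if $c'$ is small enough. Thus $g\mapsto f-e_g$ maps $\mathcal K$ continuously into itself. Brouwer's theorem gives a fixed point, and for it (8) holds. □

**Lemma 14** *Let $1\le J\le n^{1/3}$, and let $f_1,\dots,f_J\in\mathcal P_{2k}$ satisfy $|f_j|\le w$. There are a normalized problem of order $n$ and an affine map $X\mapsto\ell_X$, from its primal affine space to the linear functionals on $\mathcal P_{2k}$, with the following property. If $(X,S,t^{2k})\in\mathcal N(\tau)$ with $t>0$, then $\ell=\ell_X\circ T_{1/t}$ satisfies*
$$\ell(1)=1,\qquad|\ell(x^k-1)|\le\frac c{\sqrt n},\qquad|\ell(f_j)|\le\frac{cJ}n\quad(1\le j\le J).\tag9$$

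*Proof* Put $N=n-(k+1)-(4J+2)\ge n/2$ and $\phi=\hat F-\frac{F'(1)}{2k}w$. Since $x^k-1=\frac12(x^{2k}-1)-\frac12w$, the polynomial $F-\phi$ is a linear combination of $1$ and $x^{2k}$. By Lemmas 12 and 13(i), we have $|\phi|\le ck^2L^4w\le\frac N8w$.

After scaling, Lemma 13(ii) represents each of the $2J+1$ polynomials
$$\frac N{16J}(2w+f_j),\qquad\frac N{16J}(2w-f_j)\qquad(1\le j\le J),\qquad\frac N4w-\phi\tag{10}$$
in the form (8). Work in an orthonormal basis for $\|\cdot\|_*$, and let $U$ be the matrix whose $4J+2$ columns are the resulting polynomials. For $x>0$ put
$$G(x)=\begin{pmatrix}T_x&(T_x-E)U&0\\0&E&0\\0&0&x^{k/2}E_N\end{pmatrix},\qquad M(x)=G(x)^TG(x).$$
Then $G(1)=E$ and $G(x)G(t)=G(xt)$. Also, $M(x)=\sum_{j=0}^{2k}x^jM_j$ is a matrix polynomial. The polynomials (10) add up to $\frac N2w-\phi$, so
$$Tr\,M(x)=F(x)+4J+2+\tfrac N2w(x)-\phi(x)+Nx^k=a_0+a_1x^{2k}$$
for some constants $a_0,a_1$.

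Let $\mathcal L$ be the span of $M_1,\dots,M_{2k}$. Then $M(t)\in E+\mathcal L$. For $x,t>0$,
$$M(x)\bullet\big(t^{2k}M(t)^{-1}-E\big)=t^{2k}\,Tr\,M(x/t)-Tr\,M(x)=a_0(t^{2k}-1).$$
This does not depend on $x$, so $t^{2k}M(t)^{-1}\in E+\mathcal L^\perp$. Hence $M(t)$ is the primal center with $\mu=t^{2k}$ of the normalized problem defined by $\mathcal L$.

Apply functionals to $M$ entrywise. The affine map $\ell\mapsto\ell(M)$ sends $\{\ell:\ell(1)=1\}$ onto $E+\mathcal L$. Let $X\mapsto\ell_X$ be an affine right inverse. For $\ell=\ell_X\circ T_{1/t}$, the group law gives
$$\ell(M)=G(t)^{-T}XG(t)^{-1}.$$
If $(X,S,t^{2k})\in\mathcal N(\tau)$, then Lemma 3(i) and (ii) give $\|\ell(M)-E\|\le c$.

The last $N$ diagonal entries of $\ell(M)-E$ equal $\ell(x^k-1)$, which gives the first inequality in (9). The diagonal entry that belongs to a column $q$ of $U$ is the value of $\ell$ on the polynomial $\|T_xq-q\|_*^2$. So $|\ell|$ is at most $c$ on each polynomial in (10). Subtracting the two polynomials that contain $f_j$ gives the second inequality. □

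The next lemma supplies the factor $\log n$. It uses the factorization of $1+x^{2r}$ that is familiar from Butterworth filters.

**Lemma 15** *Let $r=\lceil n^{1/4}\rceil$ and $\Lambda=\frac12\sum_{j=1}^r\cot\frac{(2j-1)\pi}{4r}$. Then $\Lambda\asymp rL$. There is $u\in\mathcal P_r$ with $\|u\|_r\le1$ and $u(1)=0$ such that*
$$|u(e^s)|\ge\frac{\Lambda|s|}4,\qquad\Big|\frac d{ds}u(e^s)\Big|\le6\Lambda\qquad\text{for }|s|\le\frac1\Lambda.$$

*Proof* The order of $\Lambda$ follows from $\cot t\le1/t$ on $(0,\frac\pi2)$ and $\cot t\ge\pi/(4t)$ on $(0,\frac\pi4]$. In particular, $\Lambda\ge r$. Put $\vartheta_j=(2j-1)\pi/(2r)$ and, for real $x$,
$$Z(x)=\prod_{j=1}^r\frac{x-e^{i\vartheta_j}}{1-e^{i\vartheta_j}},\qquad u(x)=\mathrm{Im}\,Z(x).$$
Then $Z(1)=1$ and $|Z(x)|^2=\frac12(1+x^{2r})$. This gives $u(1)=0$ and $\|u\|_r\le1$. Furthermore,
$$\frac d{ds}\arg Z(e^s)=\sum_{j=1}^r\frac{\sin\vartheta_j}{2(\cosh s-\cos\vartheta_j)}.$$
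For $|s|\le1/r$ we have $\cosh s-1\le1-\cos\vartheta_j$, so this derivative lies in $[\Lambda/2,\Lambda]$. In the same range, $2^{-1/2}\le|Z|\le3$ and $|\frac d{ds}\log|Z||\le r$. These estimates give the bound on the derivative of $u(e^s)$.

For $|s|\le1/\Lambda$ we have $\Lambda|s|/2\le|\arg Z|\le1$. The lower bound now follows from $u=|Z|\sin(\arg Z)$. □

*Proof of Theorem 2(b)* Let $\Gamma$ be a large constant, to be chosen in terms of $\psi$ and $\tau$, and put $\omega=\Gamma H^{-1/(d+1)}$. We take $c_3\le1$ so small that $d\le c_3L$ implies $\omega\le1$ for large $n$. The constants $c$ below do not depend on $\Gamma$.

Let $k$ be the least odd integer with $k\ge r(d+1)$, so that $k\le n^{1/3}$ for large $n$. Put
$$a=\frac\omega{(d+1)\Lambda},\qquad x_i=e^{-ia}\quad(i=0,\dots,d+1),\qquad h=2k(d+1)a.$$
Here and in the rest of the proof, $i$ is an integer index. By Lemma 15,
$$h=\frac{2k\omega}\Lambda\asymp\frac{d\omega}L=\frac\Gamma\kappa.\tag{11}$$
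In particular, $h$ is bounded by an absolute constant.

For $0\le i,j\le d+1$ define
$$p_j(x)=\prod_{l\ne j}u(x/x_l),\qquad p_{ij}=T_{x_i}p_j.$$
Then $p_{ij}(1)=0$ for $j\ne i$, and $\|p_{ij}\|_{2k}\le e^{r(d+1)^2a}\le e^{h/2}\le c$. By Lemma 12, $|\hat p_{ij}|\le c_0L^2w$ with an absolute constant $c_0$. Take the problem of Lemma 14 for the $J=(d+2)^2$ polynomials $\hat p_{ij}/(c_0L^2)$.

We need two estimates. Since $|\log(x_i/x_l)|=|i-l|a\le1/\Lambda$, Lemma 15 gives
$$|p_{ii}(1)|\ge\Big(\frac{\Lambda a}4\Big)^{d+1}i!\,(d+1-i)!\ge\Big(\frac\omega{8e}\Big)^{d+1}=\Big(\frac\Gamma{8e}\Big)^{d+1}\frac{L^2}n.\tag{12}$$
In the product rule for $p_{ij}'(1)$, at most one term is nonzero if $j\ne i$, and there are $d+1$ terms if $j=i$. Each of these terms arises from $p_{ii}(1)$ by replacing a factor of modulus at least $\Lambda a/4$ with one of modulus at most $6\Lambda$. Hence
$$\sum_j\frac{|p_{ij}'(1)|}k\le\frac{48(d+1)}{ka}|p_{ii}(1)|=\frac{96(d+1)^2}h|p_{ii}(1)|.\tag{13}$$

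Suppose that a $d$-move starts at $\mu=t^{2k}$ and decreases $\log\mu$ by at least $h$. By continuity, it contains triples $(X^{(i)},S^{(i)},(tx_i)^{2k})$ for $i=0,\dots,d+1$. Put $\ell_i=\ell_{X^{(i)}}\circ T_{1/(tx_i)}$, and consider the square matrix with entries
$$m_{ij}=\ell_{X^{(i)}}(T_{1/t}p_j)=\ell_i(p_{ij})=p_{ij}(1)+\frac{p_{ij}'(1)}k\,\ell_i(x^k-1)+\ell_i(\hat p_{ij}).$$
By (9), (12) and (13),
$$\sum_j|m_{ij}-p_{ij}(1)|\le c\Big(\frac{d^2}{h\sqrt n}+d^3\Big(\frac{8e}\Gamma\Big)^{d+1}\Big)|p_{ii}(1)|.\tag{14}$$
By (11), $d^2/(h\sqrt n)\le c\,\Gamma^{-1}d\,H^{\frac1{d+1}-\frac12}$. This is at most $c/\Gamma$. For $d=1$ that is immediate, and for $d\ge2$ it follows from $d\le L\le H^{1/6}$. We can therefore choose $\Gamma$, independently of $n$ and $d$, so that the factor in front of $|p_{ii}(1)|$ in (14) is less than $1$.

The matrix $(m_{ij})$ is then strictly diagonally dominant, and hence nonsingular. So the $d+2$ functionals $\ell_{X^{(i)}}$ are linearly independent. Since $X\mapsto\ell_X$ is affine, the $d+2$ points $X^{(i)}$ are affinely independent. This contradicts Definition 1.

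Every $d$-move therefore decreases $\log\mu$ by less than $h$. By (11),
$$K_d(\epsilon)\ge\frac1h\log\frac n\epsilon\ge c_2\kappa\log\frac n\epsilon.\qquad\square$$

### 4.3 Newton steps without a neighborhood

For thresholds of order $n$, counting moves gives no comparable bound. By Lemma 3(ii), with the kernel $\psi_c$ and $\tau=n\psi_c(\sqrt2)$, a single $1$-move joins the centers at $\mu$ and $\mu/2$. We now restrict the directions instead and drop the neighborhood.

A *monotone Newton step* replaces a strictly feasible pair $(X,S)$ by a strictly feasible pair $(X+\Delta X,S+\Delta S)$, where
$$\Delta X\in\mathcal L,\qquad\Delta S\in\mathcal L^\perp,\qquad\mathrm{sym}\big(U(XS+\Delta XS+X\Delta S-\varphi(XS))U^{-1}\big)=0.\tag{15}$$
Here $\varphi$ is a real function that is nondecreasing on the spectrum of $XS$, and $U$ is a nonsingular matrix for which (15) has a unique solution. Both may change at every step. This is the symmetrization of Zhang [20]. The choices $U=D^{-1}$, $S^{1/2}$ and $E$ give the NT, HKM and AHO directions.

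The definition covers two standard cases.

* The classical Newton step with any target $\mu\ge0$ and any common step size $0\le\alpha\le1$ has $\varphi(t)=(1-\alpha)t+\alpha\mu$.
* The kernel step $W=-\psi'(V)$ with step size $\alpha$ has $U=D^{-1}$ and $\varphi(\mu t^2)=\mu(t^2-\alpha t\psi'(t))$. It is monotone if $\psi'(t)\le t\psi''(t)$, $\psi''$ is decreasing, and $0\le\alpha\le1/\psi''(\lambda_{\min}(V))$. The kernel (2) with its default step size satisfies these conditions [8, Lemmas 5 and 19].

For $n\ge3$ consider the problem
$$\min\Big\{X_{11}:\ X_{22}=1,\ \ \sum_{i=3}^nX_{ii}=2X_{12},\ \ X\succeq0\Big\}.\tag{16}$$

**Theorem 16** *Start at the center of (16) with $\mu=1$. Every sequence of monotone Newton steps that reaches $X\bullet S\le\epsilon$ has length at least*
$$\sqrt{\frac n8}\,\log\frac{n-2}\epsilon.$$

*Proof* Put $N=n-2$. For $x>0$ and $z>x^2$, the pair
$$X=\begin{pmatrix}z&x\\x&1\end{pmatrix}\oplus\frac{2x}NE_N,\qquad S=\begin{pmatrix}1&-x\\-x&z\end{pmatrix}\oplus xE_N$$
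is strictly feasible. It satisfies
$$XS=pE_2\oplus qE_N,\qquad p=z-x^2,\qquad q=\frac{2x^2}N,\qquad X\bullet S=2z.$$
The starting point belongs to this family, with $p=q=1$.

Suppose that the current point belongs to the family and has $p\le q$. For a direction $(\Delta x,\Delta z)$ within the family,
$$\Delta XS+X\Delta S=(\Delta z-2x\Delta x)E_2\oplus\frac{4x\Delta x}NE_N.$$
We can choose $\Delta x$ and $\Delta z$ so that this equals $\varphi(XS)-XS$. That direction solves (15) for every $U$, so it is the step taken. The new point belongs to the family, and
$$p_+=\varphi(p)-(\Delta x)^2,\qquad q_+=\varphi(q)+\frac2N(\Delta x)^2.$$
Since $\varphi(p)\le\varphi(q)$, we obtain
$$0<p_+\le q_+-\frac nN(\Delta x)^2.$$
Thus $p_+\le q_+$ and $n(\Delta x)^2<2x_+^2$, which gives $x\le(1+\sqrt{2/n})\,x_+$. By induction, after $K$ steps,
$$X\bullet S>2x^2\ge N\big(1+\sqrt{2/n}\big)^{-2K}\ge Ne^{-K\sqrt{8/n}}.\qquad\square$$

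## 5 Conclusion

For a fixed kernel and threshold, large $n$ and $d\le c_3\log n$, following the SDO central path with $d$ directions per move costs asymptotically $\Theta(\kappa(n,d))$ moves per unit of $\log\frac1\epsilon$ in the worst case. The small-update bound $O(\sqrt n\log\frac n\epsilon)$ is therefore optimal for one direction, on a single problem and at every accuracy. Two directions lower the coefficient to $(n\log n)^{1/3}$, and an order of $\log n$ directions makes it constant. For monotone Newton steps, the bound of order $\sqrt n\log\frac1\epsilon$ persists without any neighborhood.

It remains open how large the additive term $K_0$ must be, and whether an analogue of Theorem 16 holds with different primal and dual step sizes.
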